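# Optimal Policies, Population Monotonicity, and the 98% Threshold in Joint Replenishment Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cooperative game of the joint replenishment model with constant demand and a normalized, non-decreasing submodular setup cost. This game is known to be submodular when all coalitions must use power-of-two policies with a common base period. We allow coalitions to use arbitrary policies. We prove that the largest fraction of the optimal cost that a population monotonic allocation scheme can recover in every instance is exactly $\sqrt2\ln 2\approx 98.03\%$. The same constant is the best possible factor for approximating the game by a submodular one. Thus power-of-two policies with a random base period have the best worst-case expected cost among all policy rules that always yield a submodular game. Both thresholds carry over to the one-warehouse multiple retailer game.

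The core of the joint replenishment game behaves differently. It can be empty, even with three retailers and only major and minor setup costs. However, every instance has a stable allocation whose recovered fraction exceeds $\sqrt2\ln 2$ by a very small absolute constant.

**Key Words:** Joint Replenishment Problem, Cooperative Games, Submodularity, Population Monotonicity, Power-of-Two Policies

## 1 Introduction

Firms that combine their orders pay lower setup costs, but such an arrangement lasts only if they agree on how to divide the bill. A group that is charged more than it would spend on its own has a reason to leave. A firm whose charge rises when a newcomer arrives has a reason to oppose the newcomer. Cooperative game theory addresses the first concern with the *core*, and the second with *population monotonic allocation schemes* (Sprumont [21]). These schemes are also called cross-monotonic, and they underlie the group-strategyproof mechanisms of Moulin and Shenker [16].

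We study these questions in the joint replenishment model. A set $N$ of retailers faces constant demand over an infinite horizon. Each retailer pays a linear holding cost, and a set $S$ of retailers ordering at the same moment pays a setup cost $K(S)$. The function $K$ is normalized, non-decreasing and submodular. No description of the optimal policies is known. Power-of-two policies, however, come within a factor
$$\rho=\frac{1}{\sqrt2\ln 2}=1.0201\ldots$$
of optimal, and are therefore called 98% effective; see Roundy [17, 18], Federgruen and Zheng [8], and Federgruen et al. [7].

Earlier work on the associated game restricts the policies that coalitions may use. Anily and Haviv [1] consider power-of-two policies with a fixed base period. They prove that the game is submodular under first order interaction, that is, when $K(S)=K_0+\sum_{i\in S}K_i$ for $S\neq\emptyset$. For the same policies and general submodular $K$, Zhang obtains a core allocation [24] and a population monotonic scheme [23]. He, Zhang and Zhang [10] prove that this game, and its one-warehouse multiple retailer extension, are submodular. Dror and Hartman [5] characterize when the core is nonempty if the members of a coalition must always order together, which involves no loss when all $K_i$ vanish (Meca et al. [15]). The non-cooperative models of [9, 14] also use power-of-two policies.

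A group that leaves an agreement is not bound by its choice of policies. The cost with which it compares its charge is its optimal long-run average cost over *all* policies, which we denote by $V(S)$. This raises two questions. Are the good properties above really properties of joint replenishment, or are they produced by the restriction on policies? In the latter case, could better policies keep these properties while wasting less than 2%?

To make the questions quantitative, let $0<\alpha\le1$.

- The game is *$\alpha$-submodular* if there is a submodular function $W$ with $\alpha V\le W\le V$.
- An *$\alpha$-budget-balanced* population monotonic scheme collects between $\alpha V(S)$ and $V(S)$ from every coalition $S$.
- An *$\alpha$-core allocation* collects at least $\alpha V(N)$ in total, and at most $V(S)$ from every $S$.

Let $\alpha_{\rm sub}$, $\alpha_{\rm mon}$ and $\alpha_{\rm core}$ be the suprema of the values of $\alpha$ for which the respective requirement can be met in every instance. Our main result is
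$$\alpha_{\rm sub}=\alpha_{\rm mon}=\sqrt2\ln2<\alpha_{\rm core}<1. \tag{1}$$

That all three numbers are at least $\sqrt2\ln2$ follows by combining [10] with the classical 98% analysis. The remaining assertions in (1) are the contributions of this paper, and to our knowledge they are new.

*First*, we show that $\sqrt2\ln 2$ cannot be improved for population monotonicity or for submodularity. Any rule for choosing policies that always admits a population monotonic division of its cost must therefore lose the factor $\rho$ in the worst case. This covers nonstationary, randomized and instance-dependent rules, with no limit on computation. The bound for population monotonicity uses weighted coverage setup costs. The bound for submodularity already holds for $K(S)=\max_{i\in S}K_i$. Both extend to the one-warehouse multiple retailer game.

*Second*, we show that the core can be empty in the model of [1], with only three retailers. In our example every pair can obtain almost all of the savings available to the three together.

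*Third*, we show that the core, unlike the other two notions, is not limited to 98%. The improvement we obtain is very small, and we do not determine $\alpha_{\rm core}$.

The first result rests on two structural theorems. One is an entropy inequality for nested partitions of an interval, which gives a lower bound on the cost of every policy. It is similar in spirit to the bounds of de Bruijn and Erdős [3] on successive subdivisions of a circle. The other limits what a population monotonic scheme can collect on a high-dimensional grid. Its proof uses the method of Immorlica et al. [11], who bound a player's share by its share in a suitable subcoalition and then average.

Section 2 proves these two theorems. Section 3 applies them to the replenishment games and then studies the core. Section 4 concludes.

## 2 Two Structural Results

We begin with notation. For a vector $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$, and $1_S$ denotes the indicator vector of $S$. A *rank function* is a non-decreasing submodular function $K:2^N\to\mathbb R$ with $K(\emptyset)=0$. Its *polymatroid* is
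$$P(K,N)=\{k\in\mathbb R^N_+: k(S)\le K(S)\text{ for all }S\subseteq N\}.$$

A *monotonic scheme* is a family of real numbers $\xi_i(S)$, $i\in S\subseteq N$, such that $\xi_i(S')\le \xi_i(S)$ whenever $i\in S\subseteq S'$. We write $\xi(S)=\sum_{i\in S}\xi_i(S)$. The scheme is $\alpha$-budget-balanced for a game $(N,V)$ if $\alpha V(S)\le\xi(S)\le V(S)$ for all $S$.

The marginal costs of a submodular function in a fixed order form a monotonic scheme [20, 21]. Also, if $\xi$ is $\alpha$-budget-balanced, then $(\xi_i(N))_{i\in N}$ is an $\alpha$-core allocation. Hence $\alpha_{\rm sub}\le\alpha_{\rm mon}\le\alpha_{\rm core}$.

For a set function $f$ with $f(\emptyset)=0$ and $y\in\mathbb R^N_+$, let
$$\hat f(y)=\int_0^\infty f(\{i:y_i>\zeta\})\,d\zeta .$$
Weights $\lambda_S\ge0$ are *balanced* if $\sum_S\lambda_S1_S=1_N$. We use the following classical facts.

**Lemma 1.**

(i) (Lovász [13]) *If $f$ is submodular, $f(\emptyset)=0$ and $\lambda\ge 0$, then $\hat f(\sum_S\lambda_S1_S)\le\sum_S\lambda_Sf(S)$.*

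(ii) (Edmonds [6]) *If $K$ is a rank function and $y\ge0$, then $\hat K(y)=\max\{y^{\rm T}k:k\in P(K,N)\}$.*

(iii) (Bondareva [2], Shapley [19]) *The maximum of $x(N)$ subject to $x(S)\le V(S)$ for all $S$ equals the minimum of $\sum_S\lambda_SV(S)$ over balanced weights.*

### 2.1 Nested Schedules

A *schedule* with horizon $\theta>0$ is a finite set $A\subset[0,\theta)$ containing $0$. Its points are called *epochs*. They divide $[0,\theta)$ into $|A|$ half-open intervals, called *gaps*. We use the same letter for a gap and its length, and put
$$Q(A)=\sum_{g}g^2,\qquad E(A)=\sum_g g\ln g,$$
where the sums run over the gaps of $A$. Adding epochs does not increase $Q$.

The next lemma is a known bound on the binary entropy (Lin [12]). We include a short proof.

**Lemma 2.** *For all $g,g'>0$,*
$$(g+g')\ln(g+g')-g\ln g-g'\ln g'\le 2\ln2\,\sqrt{gg'}.$$

*Proof.* By homogeneity, let $g=(1+y)/2$ and $g'=(1-y)/2$ with $|y|<1$. The left side is $\ln2-\sum_{n\ge1}y^{2n}/(2n(2n-1))$, and the right side is $\ln 2\,\sqrt{1-y^2}$. The right side minus the left side is therefore $\sum_{n\ge1}c_ny^{2n}$, where
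$$c_n=\frac{1-2n\binom{2n}{n}4^{-n}\ln2}{2n(2n-1)}.$$
The sequence $2n\binom{2n}n4^{-n}$ is increasing and begins $1,\ 3/2$. Thus $c_1>0$ and $c_n<0$ for $n\ge2$. The series converges absolutely at $y=1$, where both sides vanish, so $\sum_nc_n=0$. It follows that $\sum_nc_ny^{2n}\ge y^2\sum_nc_n=0$. $\square$

For any single schedule and any $T>0$, we have $(T|A|+Q(A)/T)/\theta\ge2$, with equality when all gaps equal $T$. The following theorem shows that nested schedules cannot approach equality on many closely spaced scales at once.

**Theorem 1.** *Let $1<q\le2$, let $m,r$ be integers with $1\le r\le m/2$, and let $B_1\supseteq\cdots\supseteq B_m$ be schedules with horizon $\theta$. Then*
$$\frac1\theta\sum_{j=1}^m\left(q^j|B_j|+q^{-j}Q(B_j)\right)\ \ge\ \frac{2\rho\,(m-r)\ln q}{q^{1/2}-q^{-1/2}+3/r}. \tag{2}$$

*Proof.* Put $a_j=q^j|B_j|/\theta$ and $b_j=q^{-j}Q(B_j)/\theta$. Let $\Sigma=\sum_j(a_j+b_j)$ be the left side of (2).

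Deleting a nonzero epoch merges two gaps $g$ and $g'$. This lowers the number of epochs by one and raises $Q$ by $2gg'$. By Lemma 2, it raises $E$ by at most $2\ln2\sqrt{gg'}$. For every $T>0$,
$$T+\frac{2gg'}T\ge2\sqrt{2gg'}=2\rho\cdot2\ln2\sqrt{gg'}.$$
Take $T=q^{j+1/2}$ and sum over the deletions that turn $B_j$ into $B_{j+1}$. After division by $\theta$, this gives
$$q^{1/2}(a_j+b_{j+1})-q^{-1/2}(a_{j+1}+b_j)\ge\frac{2\rho}{\theta}\big(E(B_{j+1})-E(B_j)\big).$$
Summing over $u\le j<v$, we obtain
$$(q^{1/2}-q^{-1/2})\Sigma+q^{1/2}(a_u+b_v)\ge\frac{2\rho}\theta\big(E(B_v)-E(B_u)\big). \tag{3}$$

Jensen's inequality, with weights $g/\theta$, shows that every schedule $A$ satisfies
$$\ln(\theta/|A|)\le E(A)/\theta\le\ln(Q(A)/\theta).$$
Hence
$$\frac{E(B_v)-E(B_u)}\theta\ge(v-u)\ln q-\ln a_v-\ln b_u\ge(v-u)\ln q-a_v-b_u.$$
Since $q^{1/2}$ and $2\rho$ are both less than 3, inequality (3) yields
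$$(q^{1/2}-q^{-1/2})\Sigma+3(a_u+b_u+a_v+b_v)\ge2\rho(v-u)\ln q.$$
Average this over $u=1,\dots,r$, with $v=m+1-u$. The $2r$ indices involved are distinct, and the average of $v-u$ is $m-r$. This proves (2). $\square$

From now on, write $p=1-1/q$. Let $\Phi(q,m)$ be $p$ times the infimum of the left side of (2) over all horizons and all nested schedules.

**Corollary 1.** *For every $\varepsilon>0$ there is $q\in(1,2]$ such that $\Phi(q,m)\ge2(\rho-\varepsilon)pm$ for all sufficiently large $m$.*

*Proof.* Take $r=\lfloor\sqrt m\rfloor$ in Theorem 1, and note that $\ln q/(q^{1/2}-q^{-1/2})\to1$ as $q\to1$. $\square$

### 2.2 Monotonic Schemes on a Grid

Fix $q\in(1,2]$ and positive integers $m,d$. Let $Z=\{1,\dots,m\}^d$, ordered coordinatewise, and write $|x|=\sum_ax_a$. Define
$$\mu(1)=q,\qquad\mu(j)=q^j-q^{j-1}\quad(j\ge2),\qquad \mu(x)=\prod_a\mu(x_a).$$
Then $\mu(j)\ge pq^j$ and $\sum_{x\le z}\mu(x)=q^{|z|}$. Also put $\eta_s=q^{-2s}-q^{-2s-2}$ for $s<dm$, and $\eta_{dm}=q^{-2dm}$, so that $\sum_{s'=s}^{dm}\eta_{s'}=q^{-2s}$.

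The *grid instance* consists of the players, weights and set function
$$\begin{aligned}
N&=\{(x,s):x\in Z,\ s\in\mathbb Z,\ |x|\le s\le dm\},\\
H_{(x,s)}&=\mu(x)\eta_s,\\
K(S)&=\mu\big(\{y\in Z:y\le x\text{ for some }(x,s)\in S\}\big).
\end{aligned}\tag{4}$$
Thus each grid point $y$ is a resource of cost $\mu(y)$, and a player located at $x$ needs all resources $y\le x$. As a weighted coverage function, $K$ is a rank function.

For $z\in Z$, define the *box*
$$S_z=\{(x,s)\in N:x\le z,\ s\ge|z|\}.$$
It satisfies $K(S_z)=q^{|z|}$ and $H(S_z)=q^{-|z|}$. A *line* in direction $a$ is a set of $m$ points of $Z$ that agree in every coordinate other than $a$. For a line $\ell$, let $U_\ell=\bigcup_{z\in\ell}S_z$.

The coalition $U_\ell$ is a union of faces of boxes. In high dimension, nearly all of the weight of a box lies on about the same number of faces. A scheme therefore cannot charge most faces much more than their proportional share. The next theorem makes this precise.

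**Theorem 2.** *Let $\xi$ be a monotonic scheme on the grid instance such that $\xi(S)\le2\sqrt{K(S)H(S)}$ for all $S$. Then some line $\ell$ satisfies*
$$\xi(U_\ell)\le2\left(pm+1+\frac m{\sqrt d}\right).$$

*Proof.* Define the face $F_{z,a}=\{(x,s)\in S_z:x_a=z_a\}$. Let $\ell$ have direction $a$, and suppose $(x,s)\in S_z$ with $z\in\ell$. Let $\tilde z$ be the point of $\ell$ with $\tilde z_a=x_a$. Then $x\le\tilde z$ and $s\ge|z|\ge|\tilde z|$, so $(x,s)\in F_{\tilde z,a}$. Thus $U_\ell$ is the disjoint union of the faces $F_{z,a}$, $z\in\ell$. Since $S_z\subseteq U_\ell$ for $z\in\ell$, monotonicity gives
$$\xi(U_\ell)\le\sum_{z\in\ell}\ \sum_{i\in F_{z,a}}\xi_i(S_z).$$

Let $S_{z,r}$ be the set of players of $S_z$ that lie in at least $r$ of its $d$ faces. Summing over all lines, and using monotonicity again, we get
$$\sum_\ell\xi(U_\ell)\le\sum_{z\in Z}\sum_{r=1}^d\ \sum_{i\in S_{z,r}}\xi_i(S_z)\le\sum_{z\in Z}\sum_{r=1}^d\xi(S_{z,r}). \tag{5}$$

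Fix $z$, and draw $x\le z$ with probability $\mu(x)q^{-|z|}$. Let $Y$ be the number of coordinates with $x_a=z_a$. Then $H(S_{z,r})=q^{-|z|}\Pr(Y\ge r)$ and $K(S_{z,r})\le q^{|z|}$. By hypothesis,
$$\xi(S_{z,r})\le2\sqrt{\Pr(Y\ge r)}.$$

The coordinates of $x$ are independent. The event $x_a=z_a$ has probability $p$ if $z_a\ge2$, and probability 1 if $z_a=1$. Hence $\mathbb EY\le pd+|\{a:z_a=1\}|$. Hoeffding's inequality gives $\Pr(Y\ge\mathbb EY+t)\le e^{-2t^2/d}$ for $t\geq 0$. Therefore
$$\sum_{r=1}^d\sqrt{\Pr(Y\ge r)}=\int_0^\infty\sqrt{\Pr(Y\ge t)}\,dt\le\mathbb EY+\int_0^\infty e^{-t^2/d}dt\le\mathbb EY+\sqrt d.$$

The average of $|\{a:z_a=1\}|$ over $z\in Z$ is $d/m$. The right side of (5) is thus at most $2m^d(pd+d/m+\sqrt d)$. There are $dm^{d-1}$ lines, and the theorem follows by averaging. $\square$

## 3 Replenishment Games under Optimal Policies

We now describe the model formally. Retailer $i\in N$ has demand rate $d_i>0$ and unit holding cost rate $h_i>0$, and we put $H_i=h_id_i/2$. Orders arrive instantly and shortages are not allowed. The setup cost $K$ is a rank function. We assume $K(\{i\})>0$ for all $i$, since a retailer that orders for free affects no coalition's infimal cost and can be removed.

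A *plan* $\pi$ for a coalition $S$ consists of a horizon $\theta$ and a schedule $A_i$ for each $i\in S$. At each of its epochs, a retailer orders its demand for the following gap. Let $O_t=\{i\in S:t\in A_i\}$ be the set ordering at time $t$. The average cost of the plan is
$$c(\pi)=\frac1\theta\Big(\sum_tK(O_t)+\sum_{i\in S}H_iQ(A_i)\Big).$$
Let $V(S)$ be the infimum of $c(\pi)$ over all plans for $S$. We call $(N,V)$ the *joint replenishment game*.

The number $V(S)$ is the optimal long-run average cost over all policies. Indeed, a plan can be repeated forever. Conversely, under any feasible policy a retailer's stock must last until its next order. So the cost that a policy starting without stock incurs in $[0,\theta)$ is at least that of the plan with the same epochs, and hence at least $\theta V(S)$.

Letting all members order together at equal intervals shows that
$$V(S)\le2\sqrt{K(S)H(S)}. \tag{6}$$

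The classical relaxation of the problem, in its dual form, is
$$R(S)=\max_{k\in P(K,N)}\ \sum_{i\in S}2\sqrt{H_ik_i}.$$
Let $k$ attain $R(N)$. The polymatroid contains a positive vector and the square root has infinite slope at zero, so $k>0$. Define
$$T_i=\sqrt{k_i/H_i},\qquad w_i=\sqrt{k_iH_i},\qquad L(\tau)=\{i:T_i\le\tau\},\qquad D(X)=K(X)-k(X).$$
Then $R(N)=2w(N)$, and $D$ is non-negative and submodular. For every plan for a coalition $S$,
$$c(\pi)=\frac1\theta\sum_tD(O_t)+\sum_{i\in S}c_i(\pi), \tag{7}$$
where the *individual cost* of retailer $i$ is
$$c_i(\pi)=\frac{k_i|A_i|+H_iQ(A_i)}\theta=w_i\big(2+e_i(\pi)\big),\qquad e_i(\pi)=\frac1\theta\sum_{g\text{ gap of }A_i}\frac{(g-T_i)^2}{T_i}. \tag{8}$$

Given a base period $\mathcal L>0$, round each $T_i$ to the number $\tilde T_i\in\mathcal L2^{\mathbb Z}$ with $\tilde T_i/\sqrt2<T_i\le\sqrt2\,\tilde T_i$. In the *rounded plan*, retailer $i$ orders at the multiples of $\tilde T_i$, and the horizon is a common multiple of these intervals.

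The following lemma collects known results. Parts (i) and (ii) go back to [7, 8, 18], the randomized argument is that of Teo and Bertsimas [22], and part (iii) comes from [10].

**Lemma 3.**

(i) *$D(L(\tau))=0$ for all $\tau>0$.*

(ii) *If $\log_2\mathcal L$ is uniformly distributed modulo 1, the rounded plan has expected cost $\rho R(N)$. Moreover, $R\le V\le\rho R$.*

(iii) *$R$ is submodular.*

*Proof.* (i) The gradient of the objective at $k$ is $y=(1/T_i)_{i\in N}$. So $k$ maximizes the linear function with coefficients $y$ over $P(K,N)$. By Lemma 1(ii), $\hat D(y)=\hat K(y)-y^{\rm T}k=0$. Since $D\ge0$, it vanishes on every upper level set of $y$.

(ii) In the rounded plan, all retailers order at time 0. The set ordering at an odd multiple of $b\in\mathcal L2^{\mathbb Z}$ is $L(\sqrt2b)$. Hence the first term of (7) vanishes. The variable $\log_2(\tilde T_i/T_i)$ is uniform on $[-1/2,1/2)$, so
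$$\mathbb E[\tilde T_i/T_i]=\mathbb E[T_i/\tilde T_i]=\int_{-1/2}^{1/2}2^t\,dt=\rho. \tag{9}$$
The expected cost is therefore $2\rho w(N)$. Equations (7) and (8) give $V(N)\ge R(N)$. The same arguments apply to the instance restricted to any coalition.

(iii) Theorem 3 of [10] states that $S\mapsto\max_{k\in P(K,N)}\sum_{i\in S}f_i(k_i)$ is submodular whenever each $f_i:\mathbb R\to\mathbb R$ is concave. Apply it to $f_i(x)=\min_{1/n\le T\le n}(x/T+H_iT)$. As $n\to\infty$, these functions converge to $2\sqrt{H_ix}$ uniformly on $[0,K(N)]$. $\square$

### 3.1 Submodularity and Population Monotonicity of the Joint Replenishment Game

We regard the grid instance (4) as a joint replenishment instance. The next lemma connects its costs with Theorem 1. A maximum over the empty set is taken to be zero.

**Lemma 4.** *Let $\nu,\beta>0$, and let $G_1,\dots,G_m$ be disjoint sets of retailers with $H(G_j)\ge\nu\beta^2pq^{-j}$. Then every plan for a coalition containing these sets satisfies*
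$$\frac1\theta\Big(\nu\sum_t\max\{q^j:O_t\cap G_j\neq\emptyset\}+\sum_{j=1}^m\sum_{i\in G_j}H_iQ(A_i)\Big)\ge\nu\beta\,\Phi(q,m).$$

*Proof.* Let $B_j$ be the union of the schedules of the retailers in $G_j\cup\dots\cup G_m$. The $B_j$ are nested. The sum over $t$ equals $\sum_j\mu(j)|B_j|$, which is at least $p\sum_jq^j|B_j|$. Also, $Q(A_i)\ge Q(B_j)$ for $i\in G_j$. The left side is therefore at least
$$\frac{\nu p}{\theta}\sum_j\big(q^j|B_j|+\beta^2q^{-j}Q(B_j)\big)=\nu\beta\cdot\frac p{\beta\theta}\sum_j\big(q^j|\beta B_j|+q^{-j}Q(\beta B_j)\big).$$
The sets $\beta B_j$ are nested schedules with horizon $\beta\theta$, so the definition of $\Phi$ applies. $\square$

We can now prove our main theorem.

**Theorem 3.** *Every joint replenishment game is $(\sqrt2\ln2)$-submodular and has a $(\sqrt2\ln2)$-budget-balanced monotonic scheme. For every $\alpha>\sqrt2\ln2$:*

(i) *some game with a weighted coverage setup cost has no $\alpha$-budget-balanced monotonic scheme;*

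(ii) *some game with a setup cost of the form $K(S)=\max_{i\in S}K_i$ is not $\alpha$-submodular.*

*Proof.* The first assertion follows from Lemma 3 with $W=R$. For the others, choose $\varepsilon>0$ with $\alpha(\rho-\varepsilon)>1$, and take $q$ from Corollary 1.

(i) Consider the grid instance with $d=m^2$, where $m\geq 2$. We claim that
$$V(U_\ell)\ge\Phi(q,m)\qquad\text{for every line }\ell. \tag{10}$$
By symmetry, let $\ell=\{(z',j):1\le j\le m\}$, where $z'\in\{1,\dots,m\}^{d-1}$. The coalition $U_\ell$ is partitioned into the sets
$$G_j^{x'}=\{((x',j),s)\in N:s\ge|z'|+j\},\qquad x'\le z',\quad 1\le j\le m.$$
Their holding cost rates satisfy
$$H(G_j^{x'})=\mu(x')\mu(j)q^{-2|z'|-2j}\ge\mu(x')\,q^{-2|z'|}\,pq^{-j}.$$

A retailer in $G_j^{x'}$ needs the resources $(x',1),\dots,(x',j)$, whose total cost is $\mu(x')q^j$. These sets of resources are disjoint for different $x'$. Hence every $X\subseteq U_\ell$ satisfies
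$$K(X)\ge\sum_{x'\le z'}\mu(x')\max\{q^j:X\cap G_j^{x'}\ne\emptyset\}.$$
Apply Lemma 4 to each $x'$, with $\nu=\mu(x')$ and $\beta=q^{-|z'|}$, and add the results. Since $\sum_{x'\le z'}\mu(x')=q^{|z'|}$, we obtain (10).

Now suppose that $\xi$ is an $\alpha$-budget-balanced monotonic scheme. By (6), it satisfies the hypothesis of Theorem 2. For large $m$, the line given by that theorem satisfies
$$2\alpha(\rho-\varepsilon)pm\le\alpha V(U_\ell)\le\xi(U_\ell)\le2(pm+2).$$
This is impossible once $m$ is large enough.

(ii) Consider the grid instance with $d=1$. Here $K(S)=\max\{q^x:(x,s)\in S\}$. Retailer $(x,s)$ lies in the box $S_z$ exactly when $x\le z\le s$. The set of retailers lying in at least $r$ boxes is therefore
$$X_r=\{(x,s)\in N:s\ge x+r-1\}.$$
For $1\le j\le m-r+1$, the members of $X_r$ located at $j$ have total holding cost rate $\mu(j)q^{-2(j+r-1)}$. Lemma 4, with $\nu=1$ and $\beta=q^{1-r}$, gives
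$$V(X_r)\ge q^{1-r}\Phi(q,m-r+1).$$

Suppose that $W$ is submodular and $\alpha V\le W\le V$. By (6), $W(S_z)\le2$ for all $z$. Lemma 1(i) then yields
$$2m\ge\sum_{z=1}^mW(S_z)\ge\hat W\Big(\sum_{z=1}^m1_{S_z}\Big)=\sum_{r=1}^mW(X_r)\ge\alpha\sum_{r=1}^mq^{1-r}\Phi(q,m-r+1).$$
Divide by $2m$ and let $m\to\infty$. By Corollary 1 and Fatou's lemma,
$$1\ge\alpha(\rho-\varepsilon)\,p\sum_{r\ge1}q^{1-r}=\alpha(\rho-\varepsilon).$$
This contradicts the choice of $\varepsilon$. So for large $m$ no such $W$ exists. $\square$

Theorem 3 can be read as an optimality property of power-of-two policies. A *policy rule* assigns a policy, possibly random, to every coalition of every instance. Let $\tilde V(S)$ be the expected long-run average cost of the policy assigned to $S$.

**Corollary 2.** *Suppose a policy rule always satisfies $\tilde V\le\kappa V$, and the game $(N,\tilde V)$ always has a 1-budget-balanced monotonic scheme. Then $\kappa\ge\rho$. The value $\kappa=\rho$ is attained, with $\tilde V$ submodular, by optimal power-of-two policies with base period $2^\omega$, where $\omega$ is uniform on $[0,1)$.*

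*Proof.* If $\xi$ is such a scheme, then $\xi/\kappa$ is $(1/\kappa)$-budget-balanced for $V$, because $V\le\tilde V\le\kappa V$. Theorem 3(i) gives $\kappa\ge\rho$.

For a fixed base period, the power-of-two game is submodular by Theorem 4 of [10]. Its expectation over $\omega$ is therefore submodular. By Lemma 3(ii), this expectation is at most $\rho R\le\rho V$. $\square$

### 3.2 The One-Warehouse Multiple Retailer Game

In this model the retailers are supplied by a warehouse, denoted by 0. The warehouse may hold stock at a unit cost rate $h_0$, where $0<h_0<h_i$ for all $i\in N$. The setup cost is a rank function on $N\cup\{0\}$. Let $V^w(S)$ be the optimal long-run average cost, over all policies, of the warehouse together with the retailers in $S$.

With $H_i^w=h_0d_i/2$, define
$$C_S(T)=\max_{k\in P(K,S\cup\{0\})}\sum_{i\in S\cup\{0\}}\frac{k_i}{T_i}+\sum_{i\in S}\big((H_i-H_i^w)T_i+H_i^w\max\{T_0,T_i\}\big).$$
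We use two published results.

- Federgruen et al. [7] show that $C_S(T)$ is the cost of the power-of-two policy with intervals $T$, and that $\inf_{T>0}C_S(T)\le V^w(S)$.
- Theorem 5 of [10] states that the infimum $V^w_{\mathcal L}(S)$ of $C_S(T)$ over intervals in $\mathcal L2^{\mathbb Z}$ is submodular in $S$.

**Theorem 4.** *Every game $(N,V^w)$ is $(\sqrt2\ln2)$-submodular and has a $(\sqrt2\ln2)$-budget-balanced monotonic scheme. Neither statement holds with a larger constant.*

*Proof.* Let $\log_2\mathcal L$ be uniform on $[0,1)$, and round any vector $T>0$ to $\tilde T$ as before. Rounding weakly preserves the order of the coordinates. Since the greedy solution of a linear program over a polymatroid depends only on this order [6], one vector $k$ attains the maximum in $C_S(T)$ and in every $C_S(\tilde T)$. Rounding also commutes with taking maxima. By (9), $\mathbb EC_S(\tilde T)=\rho C_S(T)$. Hence
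$$V^w\le\mathbb EV^w_{\mathcal L}\le\rho V^w,$$
and the submodular function $W=\mathbb EV^w_{\mathcal L}/\rho$ proves the first assertion.

For the second, take any joint replenishment instance and set $K(S\cup\{0\})=K(S)$. The warehouse then orders for free and need not hold stock, so $V^w=V$. Now apply Theorem 3. $\square$

### 3.3 Emptiness of the Core

We return to the joint replenishment game. Theorem 3 does not rule out an exact core allocation. We now show that one need not exist, even in the model of Anily and Haviv. The *savings* of a coalition are
$$v(S)=\sum_{i\in S}V(\{i\})-V(S).$$

**Theorem 5.** *For every $\varepsilon\in(0,1/3)$ there is an instance with three retailers and first order interaction in which every pair $S$ satisfies $v(S)>0$ and $v(S)\ge(1-\varepsilon)v(N)$. The core of this instance is empty.*

The idea is to arrange the retailers in a cycle. Each can synchronize with its successor by speeding up slightly, or with its predecessor by slowing down slightly. It cannot profitably do both.

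*Proof.* **The instance.** Let $n$ be a large odd integer. All asymptotic notation refers to $n\to\infty$ and is uniform over plans. Indices are taken modulo 3. Put
$$(a_1,b_1)=(n+1,n),\qquad(a_2,b_2)=(n+2,n+4),\qquad(a_3,b_3)=(n+6,n+5).$$
Each pair is coprime, and $a_1a_2a_3=b_1b_2b_3+12$. Define $\delta>0$ by $(1+\delta)^3=a_1a_2a_3/(b_1b_2b_3)$, so that $\delta=O(n^{-3})$. The equations
$$\tau_1=1,\qquad a_i\tau_i=(1+\delta)b_i\tau_{i+1}\quad(i=1,2,3) \tag{11}$$
are then consistent, and give $\tau_i=1+o(1)$. Set
$$K_0=n\delta^2,\qquad K_i=\tau_i-K_0>0,\qquad H_i=1/\tau_i.$$

Call $(g-\tau_i)^2/\tau_i$ the *penalty* of a gap $g$ of retailer $i$. As in (8), every plan for $S$ satisfies
$$\theta\big(2|S|-c(\pi)\big)=K_0\sum_{t:\,O_t\neq\emptyset}(|O_t|-1)-(\text{total penalty}). \tag{12}$$
In particular, $V(\{i\})=2$.

**Pairs.** For the pair $\{i,i+1\}$, take $\theta=(a_i\tau_i+b_i\tau_{i+1})/2=(1+o(1))n$. Give retailer $i$ a schedule with $a_i$ equal gaps, and retailer $i+1$ one with $b_i$ equal gaps. By (11), the total penalty is
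$$\frac{(\theta-a_i\tau_i)^2}{a_i\tau_i}+\frac{(\theta-b_i\tau_{i+1})^2}{b_i\tau_{i+1}}=\left(\tfrac12+o(1)\right)n\delta^2.$$
The two retailers order together at time 0. By (12),
$$v(\{i,i+1\})\ge\left(\tfrac12-o(1)\right)\delta^2. \tag{13}$$

**The grand coalition.** Consider any plan for $N$. For each $i$, the common epochs of retailers $i$ and $i+1$ cut $[0,\theta)$ into intervals, which we call *$i$-segments*. Since $|O_t|-1\le\binom{|O_t|}2$, the first term on the right of (12) is at most $K_0$ times the total number of segments.

The penalty of an $i$-segment is the total penalty of the gaps of $i$ and $i+1$ inside it. Call a segment *costly* if its penalty is at least $\sqrt nK_0$. Call it *long* if its length is at least $n^{3/2}$. Call all other segments *synchronized*.

Consider a synchronized $i$-segment containing $r$ gaps $g$ of retailer $i$ and $r'$ gaps $g'$ of retailer $i+1$. Its penalty is $O(n^{-9/2})$. So all these gaps have length $1+o(1)$, and $r,r'=O(n^{3/2})$. Define its *mismatch* as
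$$M=\sum_{g'}(g'-\tau_{i+1})-\sum_g(g-\tau_i)=r\tau_i-r'\tau_{i+1}.$$
By the Cauchy–Schwarz inequality, $M^2$ is at most $r\tau_i+r'\tau_{i+1}$ times the penalty. Thus $M=O(n^{-3/2})$. By (11),
$$rb_i-r'a_i=\frac{a_iM}{\tau_{i+1}}-\delta rb_i=O(n^{-1/2}).$$
The left side is an integer, so it is zero for large $n$. Coprimality gives $r'\ge b_i\ge n$, and the same identity gives $M=\delta r'\tau_{i+1}$. With $\kappa=\delta/\min_j\tau_j=(1+o(1))\delta$, we conclude that
$$K_0\le\kappa M\qquad\text{for every synchronized segment.} \tag{14}$$

Let $\chi_i(t)$ be 1 if $t$ lies in a synchronized $i$-segment, and 0 otherwise. The function $\chi_{i-1}-\chi_i$ is constant on each gap $g$ of retailer $i$. Denote its value there by $\phi(g)\in\{-1,0,1\}$. The sum of the mismatches of all synchronized segments is
$$\sum_i\ \sum_{g\text{ gap of }A_i}\phi(g)(g-\tau_i).$$

Each gap contributes to the penalty of exactly two segments. Hence $K_0$ times the number of costly segments is at most $2/\sqrt n$ times the total penalty. There are at most $3\theta n^{-3/2}$ long segments. Combining these bounds with (12) and (14), we obtain
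$$\theta(6-c(\pi))\le\frac{3\delta^2\theta}{\sqrt n}+\sum_i\sum_g\left[\kappa\phi(g)(g-\tau_i)-\Big(1-\frac2{\sqrt n}\Big)\frac{(g-\tau_i)^2}{\tau_i}\right].$$

A bracket with $\phi(g)=0$ is non-positive. If $\phi(g)\ne0$, then $g$ lies in a synchronized segment involving its retailer, so $g=1+o(1)$. Maximizing the quadratic shows that the bracket is then at most
$$\frac{\kappa^2\tau_i}{4(1-2/\sqrt n)}=\left(\tfrac14+o(1)\right)\delta^2g.$$
At any time, at most two of the three differences $\chi_{i-1}-\chi_i$ are nonzero. Therefore $\sum_i\sum_g|\phi(g)|\,g\le2\theta$, and
$$v(N)\le\left(\tfrac12+o(1)\right)\delta^2. \tag{15}$$

Inequalities (13) and (15) prove the first assertion. If the core were nonempty, adding its constraints for the three pairs would give $\sum_iv(\{i,i+1\})\le2v(N)$. This contradicts the first assertion, since $3(1-\varepsilon)>2$. $\square$

### 3.4 Approximate Core Allocations

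It remains to separate the core from population monotonicity.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that every joint replenishment game has a $(\sqrt2\ln2+\varepsilon_0)$-core allocation.*

We use the notation of (7) and (8). In view of Lemma 1(iii), fix balanced weights $\lambda_S$. For each nonempty $S$, fix a plan $\pi_S$ with horizon $\theta_S$ and order sets $O^S_t$. Put $\bar e_i=\sum_{S\ni i}\lambda_Se_i(\pi_S)$. Then
$$\sum_S\lambda_Sc(\pi_S)=2w(N)+\mathcal E,\qquad\text{where}\quad\mathcal E=\sum_S\frac{\lambda_S}{\theta_S}\sum_tD(O_t^S)+\sum_iw_i\bar e_i\ge0. \tag{16}$$

If $\mathcal E$ is large, the rounded plan already compares well with (16). If $\mathcal E$ is small, the plans $\pi_S$ will supply sets, other than the level sets $L(\tau)$, on which $D$ is nearly zero. We use these sets to improve the rounded plan. Throughout this subsection, $C$ denotes an absolute constant that may change from line to line.

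We first localize $D$ to a single scale. For $u>0$, define
$$N_u=L(4\sqrt2u)\setminus L(\sqrt2u),\qquad D_u(X)=D\big(L(\sqrt2u)\cup(X\cap N_u)\big),$$
$$\Delta_u=\sum_S\frac{\lambda_S}{\theta_S}\sum_tD_u(O^S_t).$$
The function $D_u$ is non-negative and submodular, and $D_u(\emptyset)=0$. In particular, both $D_u(X\cup Y)$ and $D_u(X\cap Y)$ are at most $D_u(X)+D_u(Y)$.

**Lemma 5.** *For every $\mathcal L>0$, we have $\sum_{u\in\mathcal L8^{\mathbb Z}}\Delta_u\le\mathcal E$.*

*Proof.* For $X\subseteq N$ and $a<b$, put $X_{a,b}=(X\cup L(a))\cap L(b)$. If $a<b<b'$, then $X_{a,b'}\cap L(b)=X_{a,b}$ and $X_{a,b'}\cup L(b)=X_{b,b'}$. Submodularity and Lemma 3(i) give
$$D(X_{a,b})+D(X_{b,b'})\le D(X_{a,b'}).$$
Moreover, $X_{a,b}=X$ when $a$ is small and $b$ is large. The intervals $(\sqrt2u,4\sqrt2u]$, $u\in\mathcal L8^{\mathbb Z}$, are disjoint, and $D\geq 0$. Hence $\sum_uD_u(X)\le D(X)$. Now apply (16). $\square$

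Let $\gamma=10^{-6}$, $J_1=[3,4\sqrt2]$ and $J_2=[2\sqrt2,3]$. A number $x\in(\sqrt2,4\sqrt2]$ *hits* an interval if some positive integer multiple of $x$ lies in it. Call $x$ *ambiguous* if some positive integer multiple of $x$ is within distance $\gamma$ of $2\sqrt2$, $3$ or $4\sqrt2$. Checking the multiples of $x$ shows that
$$\begin{aligned}
x\text{ hits }J_1&\iff x\notin(2\sqrt2,3),\\
x\text{ hits }J_2&\iff x\in(\sqrt2,3/2]\cup[2\sqrt2,3].
\end{aligned}\tag{17}$$

The next lemma constructs the sets we need. Its last step is threshold rounding of the Lovász extension, as used for submodular allocation problems by Chekuri and Ene [4].

**Lemma 6.** *For every $u>0$ and $J\in\{J_1,J_2\}$, there is a random set $X_{u,J}$ with $L(\sqrt2u)\subseteq X_{u,J}\subseteq L(4\sqrt2u)$ such that:*

(i) *$\mathbb ED(X_{u,J})\le Cu\Delta_u$;*

(ii) *if $i\in N_u$ and $T_i/u$ is not ambiguous, then with probability at least $1-C\bar e_i$, retailer $i$ belongs to $X_{u,J}$ exactly when $T_i/u$ hits $J$.*

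*Proof.* Fix a coalition $S$ and extend $\pi_S$ periodically to all of $\mathbb R$. Draw $s$ uniformly from $[0,\theta_S)$. Divide the *window* $[s,s+13u)$ into $26/\gamma$ consecutive half-open cells of length $\gamma u/2$. Let $G_j$ be the set of retailers that order in cell $j$, and put
$$Y_S=\bigcup\{G_j\cap G_{j'}:(j'-j)\gamma/2\in J\}.$$
Each cell occurs in at most $26/\gamma$ of these pairs. Hence
$$D_u(Y_S)\le C\sum_jD_u(G_j)\le C\sum_{t\in[s,s+13u)}D_u(O^S_t).$$
Taking expectations gives
$$\mathbb ED_u(Y_S)\le\frac{Cu}{\theta_S}\sum_{t\in[0,\theta_S)}D_u(O^S_t). \tag{18}$$

Now let $i\in S\cap N_u$, and suppose that $x=T_i/u$ is not ambiguous. Call a gap $g$ of retailer $i$ *irregular* if $|g-T_i|>\gamma u/20$. Since $T_i<6u$, an irregular gap satisfies
$$g+13u\le|g-T_i|+19u\le C(g-T_i)^2/T_i.$$
The window meets a periodic copy of $g$ with probability at most $(g+13u)/\theta_S$. So it meets an irregular gap of $i$ with probability at most $Ce_i(\pi_S)$.

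Suppose it meets none. Then every gap of $i$ that meets the window has length between $1.4u$ and $6u$. Two epochs of $i$ in cells $j<j'$ are therefore separated by $r\le9$ gaps, and
$$\big|(j'-j)\gamma/2-rx\big|<\gamma/2+9\gamma/20<\gamma.$$
Since $x$ is not ambiguous, $(j'-j)\gamma/2\in J$ if and only if $rx\in J$. In particular, $i\in Y_S$ implies that $x$ hits $J$.

Conversely, suppose $rx\in J$, so that $r\le4$. Retailer $i$ has an epoch in $[s,s+6u)$. By induction, each of the next $r$ gaps starts in the window and is not irregular, and their total length is less than $6u$. The two epochs at the ends of these $r$ gaps thus lie in the window, and $i\in Y_S$. We have shown that
$$\big|\Pr(i\in Y_S)-\mathbf 1[x\text{ hits }J]\big|\le Ce_i(\pi_S). \tag{19}$$

Finally, put $y=\sum_S\lambda_S\,\mathbb E1_{Y_S}$. The weights are balanced and $Y_S\subseteq S$, so $y\in[0,1]^N$. Draw $\zeta$ uniformly from $[0,1)$ and set
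$$X_{u,J}=L(\sqrt2u)\cup\{i\in N_u:y_i>\zeta\}.$$
By Lemma 1(i) and (18),
$$\mathbb ED(X_{u,J})=\hat D_u(y)\le\sum_S\lambda_S\,\mathbb ED_u(Y_S)\le Cu\Delta_u.$$
This proves (i). For $i\in N_u$ we have $\Pr(i\in X_{u,J})=y_i$. Averaging (19) with the weights $\lambda_S$, $S\ni i$, proves (ii). $\square$

*Proof of Theorem 6.* Let $\mathcal L=8^\omega$, where $\omega$ is uniform on $[0,1)$. Start from the rounded plan with base period $\mathcal L$ and a horizon $\theta\in\mathcal L8^{\mathbb Z}$ satisfying $\theta\ge8\max_iT_i$. By Lemma 3, its $D$-term in (7) is zero and its expected cost is $2\rho w(N)$.

For each $u\in\mathcal L8^{\mathbb Z}$ with $N_u\ne\emptyset$, the number $8u$ divides $\theta$. Change the order sets as follows.

| Time modulo $8u$ | Old order set | New order set |
|---|---|---|
| $2u$ | $L(2\sqrt2u)$ | $L(3u)$ |
| $4u$ | $L(4\sqrt2u)$ | $X_{u,J_1}$ |
| $5u$ | $L(\sqrt2u)$ | $X_{u,J_2}$ |

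The changes for $u$ affect only retailers in $N_u$, and only times that are multiples of $u$ but not of $8u$. Changes for different $u$ therefore do not interact.

We bound the two terms of (7) for the new plan. By Lemmas 3(i), 5 and 6(i), the expectation of the $D$-term, given $\mathcal L$, is
$$\sum_u\frac{\mathbb ED(X_{u,J_1})+\mathbb ED(X_{u,J_2})}{8u}\le C\sum_u\Delta_u\le C\mathcal E. \tag{20}$$

For the individual costs, fix $i$. Let $u$ be the unique element of $\mathcal L8^{\mathbb Z}$ with $x=T_i/u\in(1,8]$. Then $x$ has density $1/(x\ln8)$. The schedule of $i$ can change only if $x\in(\sqrt2,4\sqrt2]$.

First consider the *ideal* schedule of $i$, in which it belongs to each $X_{u,J}$ exactly when $x$ hits $J$. By (17), and ignoring finitely many values of $x$, this differs from the rounded schedule in just two cases. We list the gaps in one cycle of length $8u$, in units of $u$.

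- If $\sqrt2<x<3/2$, the gaps change from $(2,2,2,2)$ to $(2,2,1,1,2)$. The individual cost changes by $w_i(x-2/x)/8$.
- If $2\sqrt2<x<3$, the gaps change from $(4,4)$ to $(2,3,3)$. The individual cost changes by $w_i(x-10/x)/8$.

The expected change under the ideal schedule is therefore
$$\frac{w_i}{8\ln8}\left[\int_{\sqrt2}^{3/2}\Big(1-\frac2{x^2}\Big)dx+\int_{2\sqrt2}^3\Big(1-\frac{10}{x^2}\Big)dx\right]=\frac{w_i}{8\ln8}\left(\frac{55}6-\frac{13\sqrt2}2\right)<-0.0015\,w_i.$$

The actual schedule may differ from the ideal one. In every case, however, a retailer in $N_u$ orders at all multiples of $8u$ and only at multiples of $u$. Its individual cost is thus between $0$ and $w_i(x+8/x)\le8w_i$.

The ambiguous values of $x$ lie in at most 12 intervals of length at most $2\gamma$, and the density of $x$ is below $1/2$. By Lemma 6(ii), the actual and ideal schedules differ with probability at most $12\gamma+C\bar e_i$. This adds at most $0.0001\,w_i+Cw_i\bar e_i$ to the expected cost.

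Summing over $i$ and adding (20), we find an absolute constant $C_0\ge1$ such that
$$V(N)\le(2\rho-0.001)\,w(N)+C_0\mathcal E.$$
We also have $V(N)\le2\rho w(N)$ by Lemma 3. Combine these two bounds with weights $1/C_0$ and $1-1/C_0$, and put $\rho'=\rho-0.0005/C_0>1$. By (16),
$$V(N)\le2\rho'w(N)+\mathcal E\le\rho'\sum_S\lambda_Sc(\pi_S).$$
The plans and the balanced weights were arbitrary. By Lemma 1(iii), the game has a $(1/\rho')$-core allocation. Take $\varepsilon_0=1/\rho'-1/\rho$. $\square$

Theorems 3, 5 and 6 together prove (1).

## 4 Concluding Remarks

We have studied the joint replenishment game without restricting the policies available to coalitions. Submodularity, population monotonicity and nonemptiness of the core all hold under power-of-two policies with a common base period, and all can fail under optimal policies. For submodular setup costs, the worst-case price of restoring either of the first two properties is exactly the factor $1/(\sqrt2\ln2)$. Power-of-two policies are usually justified by their simplicity. Corollary 2 shows that, with a random base period, they are also worst-case optimal for sustaining population monotonic cooperation.

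Two quantitative questions remain open. The first is the value of $\alpha_{\rm core}$. The constant $\varepsilon_0$ in Theorem 6 is extremely small, and the instability in Theorem 5, though large relative to the savings, is small relative to the total cost. The second concerns first order interaction. Theorem 5 shows that all three thresholds are below 1 for that class, but the tight instances of Theorem 3 use other setup costs and many retailers. The exact thresholds for first order interaction are not determined here.

## References

[1] Anily, S. and Haviv, M. (2007). The cost allocation problem for the first order interaction joint replenishment model. *Operations Research*, 55, pp. 292–302.

[2] Bondareva, O.N. (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 10, pp. 119–139.

[3] de Bruijn, N.G. and Erdős, P. (1949). Sequences of points on a circle. *Indagationes Mathematicae*, 11, pp. 46–49.

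[4] Chekuri, C. and Ene, A. (2011). Submodular cost allocation problem and applications. In *Proceedings of ICALP 2011*, pp. 354–366.

[5] Dror, M. and Hartman, B. (2007). Shipment consolidation: Who pays for it and how much? *Management Science*, 53, pp. 78–87.

[6] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon & Breach, New York, pp. 69–87.

[7] Federgruen, A., Queyranne, M. and Zheng, Y.S. (1992). Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Mathematics of Operations Research*, 17, pp. 951–963.

[8] Federgruen, A. and Zheng, Y.S. (1992). The joint replenishment problem with general joint cost structures. *Operations Research*, 40, pp. 384–403.

[9] He, S., Sethuraman, J., Wang, X. and Zhang, J. (2017). A noncooperative approach to cost allocation in joint replenishment. *Operations Research*, 65, pp. 1562–1573.

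[10] He, S., Zhang, J. and Zhang, S. (2012). Polymatroid optimization, submodularity, and joint replenishment games. *Operations Research*, 60, pp. 128–137. Theorem numbers refer to the version of June 30, 2011.

[11] Immorlica, N., Mahdian, M. and Mirrokni, V.S. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4(2), Article 24.

[12] Lin, J. (1991). Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37, pp. 145–151.

[13] Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, Berlin, pp. 235–257.

[14] Luo, J. and Wang, C. (2025). Achieving coordination in non-cooperative joint replenishment games. arXiv:2510.10929.

[15] Meca, A., Timmer, J., García-Jurado, I. and Borm, P. (2004). Inventory games. *European Journal of Operational Research*, 156, pp. 127–139.

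[16] Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18, pp. 511–533.

[17] Roundy, R.O. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31, pp. 1416–1430.

[18] Roundy, R.O. (1986). A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Mathematics of Operations Research*, 11, pp. 699–727.

[19] Shapley, L.S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly*, 14, pp. 453–460.

[20] Shapley, L.S. (1971). Cores of convex games. *International Journal of Game Theory*, 1, pp. 11–26.

[21] Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, pp. 378–394.

[22] Teo, C.-P. and Bertsimas, D. (2001). Multistage lot sizing problems via randomized rounding. *Operations Research*, 49, pp. 599–608.

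[23] Zhang, J. (2008). Joint replenishment game and maximizing an H-Schur concave function over a polymatroid. Working paper, as reported in [10].

[24] Zhang, J. (2009). Cost allocation for joint replenishment models. *Operations Research*, 57, pp. 146–156.
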